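# What Does MixLasso Estimate? Exact Mixed Regression via Shortest Zonotopes

Claude

*Autonomous unpublished manuscript*

## Abstract

MixLasso fits each response by a sum of linear components and controls their number with an atomic norm. We ask which components it returns when the data come from a standard mixture of $K$ regressions with linearly independent slopes. For $K\ge3$ it never returns the true decomposition. With enough noiseless data it returns the generators of a shortest zonotope containing the true slopes. These generators are given by a Fermat point for two slopes and are related to Hadamard matrices for orthonormal ones. Every true slope is nevertheless an *exact* sum of returned components, once the sample size is linear in the dimension $D$. Exact recovery also holds for a semidefinite relaxation of polynomial size that does not use $K$. It tolerates unknown, class-dependent input distributions and an adversary who adds any number of correctly labeled samples. For orthonormal slopes and odd $K$, the sample complexity of MixLasso is $K^{K/2}D$, up to a factor $e^{O(K)}$ in either direction.

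## 1 Introduction

In *Mixed Regression (MR)*, each response is produced by one of $K$ unknown linear functions on $\mathbb R^D$, and the learner is not told which. The problem is NP-hard in the worst case [2]. Yen et al. [1] introduced the convex estimator *MixLasso* for a generalized model in which a response may be a sum of several components. They bounded its risk and left parameter estimation open. Their experiments also apply it to standard MR, with a rounding step followed by EM. Any bound on the parameters depends on a prior question: what are the components that this estimator is converging to?

Convex programs are known to recover a mixture exactly only in special cases. The nuclear-norm program of [3] needs $O(D)$ sub-Gaussian samples but is limited to $K=2$. The tensor program of [4] handles larger $K$, but its guarantee is only approximate. The work closest to ours is [5], which gives each sample its own slope, penalizes pairwise differences, and builds a dual certificate class by class. It allows any $K$, but all inputs of a class must lie in a narrow cone and satisfy an exact balance equation. Inputs with a density violate this equation almost surely.

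Non-convex methods go further on Gaussian data. For centered Gaussians with class-dependent covariances, [6] needs a number of samples nearly linear in $D$, plus a term exponential in $K^2$. For standard Gaussian inputs, [7] recovers all slopes exactly with time and samples polynomial in $D$ and $K$. Both rely on Gaussian moment identities, which added samples can destroy. Methods that tolerate added samples are far from linear in $D$. Algebraic interpolation [8] uses order $D^K$ samples. List-decodable regression [9] uses a power of $D$ that grows as the clean fraction shrinks.

In this work, we show that MixLasso returns the wrong components but the right sums of components. The same proof applies to a semidefinite program (SDP). To our knowledge, this is the first convex program that exactly recovers more than two regressions from $O(D)$ unseparated samples. It also appears to be the first efficient method of any kind that does so when an adversary adds samples. The price is an exponential dependence on $K$, which [7] avoids in its narrower model. We prove that these estimators cannot avoid it.

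## 2 Semi-Random Mixed Regression

The matrix $W\in\mathbb R^{K\times D}$ has rows $w_1,\dots,w_K$, the *slopes*. Except in Section 5.4 they are linearly independent. Sample $i\in[N]$ has a hidden class $k(i)$ and response

$$y_i=\langle w_{k(i)},x_i\rangle+\omega_i. \tag{1}$$

We write $|\cdot|$ for the Euclidean norm. The noise is arbitrary, and $\sigma^2:=|\omega|^2/N$.

Each class $k$ has a set $I_k$ of $m$ *clean* samples. Their inputs are independent copies of $\xi+g$, where $g\sim N(0,I)$ is independent of $\xi$ and

$$\mathbb E\exp(\langle u,\xi\rangle^2/\nu^2)\le2\quad\text{for all unit vectors }u. \tag{2}$$

The law of $\xi$ is unknown and may depend on $k$. This covers, for example, Gaussians with bounded mean and covariance between $I$ and $O(1)I$.

An adversary who has seen $W$ and the clean samples chooses the inputs and classes of the other $N-Km$ samples. The learner does not know which samples are clean. This is the usual monotone adversary, as in [13].

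We measure conditioning by

$$\rho:=\frac{\min_k \operatorname{dist}\big(w_k,\operatorname{span}\{w_l:l\ne k\}\big)}{2\|W\|_F}\le\frac1{2\sqrt K}. \tag{3}$$

Orthonormal slopes give equality. We let $V$ be the span of the slopes and $P$ the orthogonal projection onto $V$.

## 3 MixLasso as a Shortest Zonotope

Let $z^j$ enumerate $\{0,1\}^N$. By equations (7) and (10) of [1], MixLasso minimizes

$$\frac1{2N}\sum_i\Big(y_i-\sum_jz^j_i\langle v_j,x_i\rangle\Big)^2+\sum_j\Big(\frac{\tau|v_j|^2}{2c_j}+\lambda c_j\Big)$$

over $c_j\ge0$ and $v_j\in\mathbb R^D$. The nonzero $v_j$ are its *components*. Minimizing over $c$ turns the penalty into $\kappa\sum_j|v_j|$, where $\kappa=\sqrt{2\lambda\tau}$. Define

$$\|B\|_{\mathcal Z}:=\min\Big\{\sum_j|v_j|\;:\;B=\sum_jz^jv_j^{\mathsf T}\Big\}, \tag{4}$$

and call a minimizing decomposition *shortest*. Row $b_i$ of $B$ is the sum of the components assigned to sample $i$. The outputs of MixLasso are exactly the shortest decompositions of minimizers of

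$$\frac1{2N}\sum_i(y_i-\langle b_i,x_i\rangle)^2+\kappa\|B\| \tag{$P_\kappa$}$$

with $\|\cdot\|=\|\cdot\|_{\mathcal Z}$. The noiseless version, corresponding to $\kappa\to0$, is

$$\min\|B\|\quad\text{s.t.}\quad\langle b_i,x_i\rangle=y_i\ \text{ for all }i. \tag{$P_0$}$$

Since $[0,1]^N$ is the convex hull of $\{0,1\}^N$, the norm (4) is the least total length $\sum_j|v_j|$ of a zonotope $\sum_j[0,v_j]$ containing all the rows. Thus $(P_0)$ finds a shortest zonotope that meets every hyperplane $\{b:\langle b,x_i\rangle=y_i\}$. Shortest enclosing zonotopes were studied as bounding volumes in [10], and zonotopes play a similar role for ReLU networks in [11].

Our results concern minimizers of these programs, not the greedy iterates of [1].

## 4 Algorithm

### 4.1 Semidefinite Relaxation of the Atomic Norm

The unit ball of the atomic norm in [1] is $\mathcal C_{\mathcal Z}=\operatorname{conv}\{zz^{\mathsf T}\}$. For matrices of any size, it is contained in

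$$\mathcal C_{\rm sdp}:=\big\{Q\succeq0:\ Q_{ii}\le1,\ \ |Q_{il}-Q_{jl}|\le Q_{ii}+Q_{jj}-2Q_{ij}\ \ \forall i,j,l\big\}. \tag{5}$$

The last constraints are a weak form of the triangle inequalities for the correlation polytope [14]. For either set $\mathcal C$, put

$$\|B\|:=\min\{\|U\|_F:\ B=Q^{1/2}U,\ Q\in\mathcal C\}. \tag{6}$$

By a Schur complement, $\|B\|\le t$ if and only if

$$\begin{pmatrix}M&B\\B^{\mathsf T}&T\end{pmatrix}\succeq0\quad\text{for some }M\in t\,\mathcal C\text{ and }T\text{ with }\operatorname{tr}T\le t. \tag{7}$$

So (6) is a norm, and its dual is $\|G\|_*=\max_{Q\in\mathcal C}\|Q^{1/2}G\|_F$. For $\mathcal C_{\mathcal Z}$ the dual equals $\max_z|G^{\mathsf T}z|$, so (6) agrees with (4). For $\mathcal C_{\rm sdp}$ we obtain a smaller norm $\|\cdot\|_{\rm sdp}$. With this norm, $(P_0)$ is an SDP with a matrix of order $N+D$ and $O(N^3)$ linear constraints.

Both sets are closed under deleting and repeating indices. Hence deleting or repeating rows does not increase $\|\cdot\|$, and adding up rows in groups does not increase $\|\cdot\|_*$.

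### 4.2 Rounding Procedure

A hyperplane that cuts through the zonotope can be met at many points, so some rows of a minimizer may be spurious. A linear program removes them. We say that $b$ *fits* sample $i$ if $\langle b,x_i\rangle=y_i$.

**Algorithm 1** (noiseless data)

1. Solve $(P_0)$ with $\|\cdot\|_{\rm sdp}$. Let $\mathcal L$ be the set of distinct rows of the solution.
2. Minimize $\sum_{b\in\mathcal L}s_b$ subject to $s\ge0$ and $\sum_{b\text{ fits }i}s_b\ge1$ for all $i$.
3. Return $\{b\in\mathcal L:s_b>1/2\}$.

The algorithm has no parameters. In particular, it does not use $K$.

## 5 Analysis

### 5.1 Recovery Analysis

**Theorem 1.** *There is a constant $C$, depending only on $\nu$, with the following property. Fix either norm, put $\Gamma=(C/\rho)^K$, and suppose that $m\ge\Gamma\,(D+\log(1/\delta))$. With probability at least $1-\delta$, the following hold for all choices of the added samples and the noise.*

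*(a) If $\sigma=0$, every minimizer of $(P_0)$ has norm $\|W\|$ and has each $w_k$ among its rows. Steps 2 and 3 of Algorithm 1 then return exactly $\{w_1,\dots,w_K\}$.*

*(b) For every $\kappa>0$, every $B$ whose objective in $(P_\kappa)$ is within $\kappa^2$ of the minimum satisfies*

$$\max_k\min_i|b_i-w_k|\le\frac C{\rho^4}\Big(\frac{\sigma^2}\kappa+\frac{\Gamma N}m\,\kappa\Big).$$

With $\kappa=\sigma\sqrt{m/(\Gamma N)}$, the error in (b) is linear in $\sigma$ and has no explicit dependence on $D$. This is a parameter bound of the kind requested in [1], stated for the list of fitted slopes. Part (b) also applies to approximate SDP solutions.

The proof starts from a dual problem that involves only the slopes. Call $A\in\mathbb R^{K\times D}$, with rows $a_k$, a *dual matrix* if

$$\|A\|_*\le1\quad\text{and}\quad\langle A,W\rangle=\|W\|.$$

For $\|\cdot\|_{\mathcal Z}$, the first condition says that every subset sum $a_S=\sum_{k\in S}a_k$ has length at most $1$. The same condition appears in calibrations of Steiner trees [12].

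**Lemma 1.** *The dual matrix is unique. Its rows lie in $V$ and satisfy $\rho\le|a_k|\le1$.*

We distribute $a_k$ over those samples of class $k$ whose projection $Px_i$ is long and nearly parallel to $a_k$. This selection takes place in $K$ dimensions, so it keeps a fraction of the class that does not depend on $D$. All other samples receive multiplier zero, which is why neither the unselected nor the added samples can do harm.

### 5.2 Component Analysis

For $S\subseteq[K]$, let $\varepsilon_S=2\cdot\mathbf 1_S-\mathbf 1$.

**Theorem 2.** *Consider the MixLasso norm $\|\cdot\|_{\mathcal Z}$.*

*(a) For any data and any $\kappa\ge0$, two returned components with disjoint supports make an angle of at least $120^\circ$. At most three have pairwise disjoint supports, and any three such components are linearly dependent. In particular, for $K\ge3$ the true decomposition is never returned.*

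*(b) In the situation of Theorem 1(a), the returned components form a shortest decomposition of $W$. Each $w_k$ is a vertex of their zonotope.*

*(c) For $K=2$, after parallel components are merged, the shortest decomposition of $W$ consists of the nonzero vectors among $s$, $w_1-s$, $w_2-s$. Here $s$ is the Fermat point of $0,w_1,w_2$.*

*(d) Let $K\ge3$ be odd and $w_k=e_k$. A decomposition of $W$ is shortest if and only if each term is a positive multiple of some $\mathbf 1_S\varepsilon_S^{\mathsf T}$ with $|S|=(K+1)/2$. A shortest decomposition with only $K$ terms exists if and only if there is a Hadamard matrix of order $K+1$.*

For the slopes $e_1,e_2,e_3$, for example, MixLasso returns, up to splitting into parallel pieces,

$$\tfrac12(e_1+e_2-e_3),\qquad\tfrac12(e_1-e_2+e_3),\qquad\tfrac12(-e_1+e_2+e_3).$$

Each slope is the sum of two of these. For large odd $K$, every component has cosine $\pm K^{-1/2}$ with every slope, so the components are nearly orthogonal to all the true regressions. The $K$-term solutions correspond to the S-matrices of weighing design [15].

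### 5.3 Lower Bounds

**Theorem 3.** *Let $w_k=e_k$, and take $N$ independent noiseless samples with uniform classes and $N(0,I)$ inputs.*

*(a) For odd $K\ge3$ and the norm $\|\cdot\|_{\mathcal Z}$, the probability that some minimizer of $(P_0)$ has all the slopes among its rows is at most*

$$\frac{2N}D\Big(\frac{e^2}{K-2}\Big)^{(K-2)/2}.$$

*(b) There are absolute constants $c,K_0>0$ such that, if $K\ge K_0$ and $N\le e^{cK}D$, the following holds with probability at least $1-e^{-cK}$. For both norms and all $\kappa\ge0$, every minimizer of $(P_\kappa)$ satisfies $\max_k\min_i|b_i-w_k|>1/2$.*

*(c) Suppose that $K\ge2$ and the triangle inequalities are dropped from (5). Then for every $N$, almost surely no minimizer of $(P_0)$ has all the slopes among its rows.*

Here $\rho=1/(2\sqrt K)$. For odd $K$, Theorems 1(a) and 3(a) therefore place the sample complexity of exact recovery by MixLasso between $(cK)^{K/2}D$ and $(CK)^{K/2}D$. By part (b), even constant accuracy requires exponentially many samples in $K$, although the risk bound of [1] requires only about linearly many.

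### 5.4 Dependent Slopes and Generalized Mixed Regression

**Corollary 1.** *Let $\sigma=0$. In each case below, $m\ge C'(D+\log(1/\delta))$ clean samples per class suffice with probability $1-\delta$. The constant $C'$ depends only on $\nu$ and $WW^{\mathsf T}$.*

*(a) Let $w_1,\dots,w_K$ be linearly independent, and let the classes have the slopes $W^{\mathsf T}z$ for all nonzero $z\in\{0,1\}^K$. Then noiseless MixLasso returns the true zonotope $\sum_k[0,w_k]$.*

*(b) In model (1) with $K$ known, any $K$ distinct nonzero slopes can be recovered exactly by solving at most $KN^{K-1}$ SDPs.*

So the components themselves are correct when all of their combinations occur in the data.

## 6 Appendix

Write $L=\|W\|$. The matrix $B^*$ with rows $w_{k(i)}$ satisfies $\|B^*\|\le L$.

### 6.1 Proof for Lemma 1

A dual matrix $A$ exists by duality of norms. Fix $Q\in\mathcal C$ and $U$ with $W=Q^{1/2}U$ and $\|U\|_F=L$. Since $W$ has rank $K$, the matrix $Q$ is invertible. We have

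$$L=\langle Q^{1/2}A,U\rangle\le\|Q^{1/2}A\|_F\,L\le L.$$

Equality in Cauchy–Schwarz gives $U=LQ^{1/2}A$, so $A=Q^{-1}W/L$. This proves uniqueness and shows that $a_k\in V$.

The coefficient of $w_k$ in $La_k$ is $(Q^{-1})_{kk}\ge1/Q_{kk}\ge1$. Hence $L|a_k|$ is at least the distance from $w_k$ to the span of the other slopes.

The average of all $zz^{\mathsf T}$ is $(I+\mathbf 1\mathbf 1^{\mathsf T})/4\succeq I/4$. Using it in (6) gives $L\le2\|W\|_F$, and therefore $|a_k|\ge\rho$. Finally, $|a_k|\le\|A\|_*\le1$. ∎

### 6.2 Proof for Theorem 1

Constants in this section depend only on $\nu$. Apart from the slopes being distinct, we use linear independence only through the following fact.

**(H)** There is a dual matrix with rows $a_k\in V$ and $|a_k|\ge\rho$, where $\rho\le1/(2\sqrt K)$ and $\dim V\le K$.

For a constant $\Lambda\ge1$ chosen below, put

$$R=2\Lambda\sqrt K,\qquad\eta=\rho\sqrt K/16\le1,\qquad\mu_k=R\,a_k/|a_k|.$$

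**Lemma 2.** *For suitable constants $\Lambda,c,C$, with probability at least $1-\delta$ each $I_k$ carries a probability vector $(p_i)_{i\in I_k}$ such that:*

1. *$\sum p_ix_i=\mu_k$, and $|P(x_i-\mu_k)|\le\eta$ whenever $p_i>0$;*
2. *$\sum p_i(x_i-\mu_k)(x_i-\mu_k)^{\mathsf T}\preceq\Lambda^2I$;*
3. *$\sum p_i|\langle u,x_i\rangle|\ge c\rho|u|$ for all $u$;*
4. *$p_i\le\Gamma/m$.*

*Proof.* Fix $k$. By (2), $\mathbb E\langle u,\xi\rangle^2\le\nu^2|u|^2$. So the event $E=\{|P\xi|\le2\nu\sqrt K\}$ has probability at least $3/4$.

Given any $\xi$ in $E$, the vector $Px$ is independent of $P^\perp x$. On the ball in $V$ with center $\mu_k$ and radius $\eta$, its density is at least

$$(2\pi)^{-K/2}\exp\big(-(R+1+2\nu\sqrt K)^2/2\big).$$

This ball contains a cube of side $\rho/8$. Hence the law of $x$ dominates $q=(c_1\rho)^K$ times the law of

$$x'=\mu_k+\zeta+P^\perp(\xi'+g),$$

where $c_1>0$ depends on $\nu$ and $\Lambda$. Here $\zeta$ is uniform on the centered $\eta$-ball of $V$, $\xi'$ is $\xi$ conditioned on $E$, and $\zeta,\xi',g$ are independent.

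We may therefore regard each clean sample as drawn from the law of $x'$ with probability $q$. Except with probability $e^{-qm/8}$, this gives $n=\lceil qm/2\rceil$ independent copies of $x'$. We support $p$ on these copies.

The law of $x'$ has three properties.

* The vector $x'-\mu_k$ is sub-Gaussian with a constant that depends on $\nu$ but not on $\Lambda$.
* Every closed halfspace with $\mu_k$ on its boundary has probability at least $\beta:=\Phi(-2\nu)/3$, where $\Phi$ is the standard normal distribution function. To see this, put $u'=P^\perp u$. The independent events $\langle u,\zeta\rangle\ge0$, $|\langle u',\xi'\rangle|\le2\nu|u'|$ and $\langle u',g\rangle\ge2\nu|u'|$ have probabilities at least $1/2$, $2/3$ and $\Phi(-2\nu)$. Together they imply $\langle u,x'-\mu_k\rangle\ge0$.
* For unit $u$, the density of $\langle u,x'\rangle$ is at most $\min\{\sqrt K/(\eta|Pu|),\,1/|P^\perp u|\}\le23/\rho$. So the slab $|\langle u,x\rangle|\le\beta\rho/400$ has probability at most $\beta/8$.

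We use two standard facts [16]. First, for $n\ge D$ independent sub-Gaussian vectors, the empirical second-moment matrix has operator norm at most a constant, with probability $1-2e^{-n}$. Second, with probability $1-\delta'$, the empirical probabilities of all halfspaces and slabs are within $O(\sqrt{(D+\log(1/\delta'))/n})$ of the true ones. This is the VC inequality.

If $n\ge C_2(D+\log(K/\delta))$, the following thus hold except with probability $\delta/(2K)$:

* $\frac1n\sum(x_i-\mu_k)(x_i-\mu_k)^{\mathsf T}\preceq C_3I$, where $C_3$ does not depend on $\Lambda$;
* each halfspace above contains at least $\beta n/2$ of the points;
* each slab above contains at most $\beta n/4$ of them.

Consider the compact convex set of barycenters $\sum p_ix_i$ with $p_i\le2/(\beta n)$, a trimmed region in the sense of [17]. It contains $\mu_k$. Otherwise some $u$ would satisfy $\langle u,b-\mu_k\rangle<0$ on the whole set. Uniform weights on the points with $\langle u,x_i-\mu_k\rangle\ge0$ contradict this.

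This proves property 1. Property 2 holds with $\Lambda^2=\max(1,2C_3/\beta)$. Each slab has $p$-mass at most $1/2$, which gives property 3. Now that $\Lambda$ is fixed, a large enough $C$ ensures property 4, the required lower bound on $n$, and $e^{-qm/8}\le\delta/(2K)$. A union bound over $k$ completes the proof. ∎

The rest of the argument is deterministic. Set $\alpha_i=p_i|a_k|/R$ for $i\in I_k$, and $\alpha_i=0$ for added samples. Let $G$ have rows $\alpha_ix_i$. Its rows in class $k$ add up to $a_k$, so $\langle G,B^*\rangle=L$.

**Lemma 3.** *For any $B$, put $\gamma=\|B\|-\langle G,B\rangle$ and $r_i=\langle b_i-w_{k(i)},x_i\rangle$. Then $\gamma\ge0$, and for every $k$,*

$$\sum_{i\in I_k}p_i|b_i-w_k|\le C_4\,\rho^{-4}\Big(\gamma+\sum_{i\in I_k}p_i|r_i|\Big).$$

*Proof.* Write $B=tQ^{1/2}U$ with $t=\|B\|$, $Q\in\mathcal C$ and $\|U\|_F=1$. Let $u_i$ be the columns of $Q^{1/2}$, so that $Q_{ij}=\langle u_i,u_j\rangle$. Define

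$$\bar u_k=\sum_{i\in I_k}p_iu_i,\qquad\Delta_k=\sum_{i\in I_k}p_i|u_i-\bar u_k|^2,\qquad\Delta=\sum_k|a_k|^2\Delta_k.$$

For $i\in I_k$ we have $\alpha_ix_i=p_i(a_k+f_i)$, where $f_i=|a_k|(x_i-\mu_k)/R$ and $\sum_{i\in I_k}p_if_i=0$. Hence $Y:=Q^{1/2}G$ equals $Y_0+Y_1$, where

$$Y_0=\sum_k\bar u_ka_k^{\mathsf T},\qquad Y_1=\sum_k\sum_{i\in I_k}p_i(u_i-\bar u_k)f_i^{\mathsf T}.$$

*The main term.* Draw $i_k\in I_k$ according to $p$, independently for each $k$. The submatrix of $Q$ on $i_1,\dots,i_K$ belongs to $\mathcal C$. Since $\|A\|_*\le1$,

$$1\ge\mathbb E\Big\|\sum_ku_{i_k}a_k^{\mathsf T}\Big\|_F^2=\|Y_0\|_F^2+\Delta. \tag{8}$$

*The error term.* The $k$-th summand of $Y_1$ is a product of two matrices. The first has columns $\sqrt{p_i}(u_i-\bar u_k)$ and Frobenius norm $\sqrt{\Delta_k}$. The second has rows $\sqrt{p_i}f_i$ and, by property 2, operator norm at most $|a_k|/(2\sqrt K)$. Cauchy–Schwarz over $k$ gives

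$$\|Y_1\|_F^2\le\Delta/4. \tag{9}$$

*The cross term.* For $i\in I_k$, let

$$\phi_i=Y_0^{\mathsf T}(u_i-\bar u_k)=\sum_l\langle u_i-\bar u_k,\bar u_l\rangle\,a_l\in V,\qquad d_i=\sum_{j\in I_k}p_j|u_i-u_j|^2.$$

The triangle inequalities in (5) say that $|\langle u_i-u_j,u_h\rangle|\le|u_i-u_j|^2$. Averaging over $j$ and $h$ shows that every coefficient in $\phi_i$ has absolute value at most $d_i$.

We have $|A^{\mathsf T}s|\le1$ on $[0,1]^K$, and hence $|A^{\mathsf T}s|\le2$ on $[-1,1]^K$. So $|\phi_i|\le2d_i$. Since $\sum_{i\in I_k}p_id_i=2\Delta_k$,

$$\sum_{i\in I_k}p_i|\phi_i|\le4\Delta_k. \tag{10}$$

By property 1, $|Pf_i|\le|a_k|\eta/R\le|a_k|^2/32$ when $p_i>0$. Therefore

$$|\langle Y_0,Y_1\rangle|=\Big|\sum_k\sum_{i\in I_k}p_i\langle\phi_i,Pf_i\rangle\Big|\le\Delta/8.$$

Together with (8) and (9), this gives $\|Y\|_F^2\le1-\Delta/2$.

*Consequences for $B$.* We have

$$2\gamma=2t(1-\langle Y,U\rangle)=t\|U-Y\|_F^2+t(1-\|Y\|_F^2)\ge t\|U-Y\|_F^2+t\Delta/2.$$

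In particular $\gamma\ge0$. With $F=U-Y_0$, this inequality and (9) yield

$$t\Delta_k\le4\gamma/\rho^2,\qquad t\|F\|_F^2\le2t\|U-Y\|_F^2+t\Delta/2\le4\gamma.$$

Let $\bar b_k=\sum_{i\in I_k}p_ib_i$. Since $b_i=tU^{\mathsf T}u_i$,

$$b_i-\bar b_k=t\phi_i+tF^{\mathsf T}(u_i-\bar u_k).$$

By (10) and Cauchy–Schwarz,

$$\sum_{i\in I_k}p_i|b_i-\bar b_k|\le4t\Delta_k+t\|F\|_F\sqrt{\Delta_k}\le20\gamma/\rho^2. \tag{11}$$

Properties 1 and 2 give $|Px_i|\le2R$ when $p_i>0$, and $\sum_{i\in I_k}p_i|Fx_i|^2\le4R^2\|F\|_F^2$. The same calculation therefore gives

$$\sum_{i\in I_k}p_i|\langle b_i-\bar b_k,x_i\rangle|\le40R\gamma/\rho^2.$$

By property 3,

$$c\rho\,|\bar b_k-w_k|\le\sum_{i\in I_k}p_i|r_i|+40R\gamma/\rho^2.$$

Combine this with (11) and $R\le\Lambda/\rho$. ∎

*Proof of part (a).* A minimizer has $r=0$. Hence $\langle G,B\rangle=\langle G,B^*\rangle=L\ge\|B\|$, so $\gamma=0$ and $\|B\|=L$. Lemma 3 gives $b_i=w_k$ for every $i\in I_k$ with $p_i>0$.

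The linear program then has value at most $K$. Almost surely any $D$ inputs in $I_k$ are linearly independent, so a vector $b\ne w_k$ fits fewer than $D$ samples of $I_k$. Adding the constraints over $I_k$ gives

$$m\le m\,s_{w_k}+DK.$$

For $C\ge3$ we have $m\ge3K^2D$, so $s_{w_k}\ge1-1/(3K)$. All other candidates together have weight at most $1/3$. ∎

*Proof of part (b).* Put $\theta=\Gamma N/m\ge1$ and $\bar r=|r|/\sqrt N$. By property 4 and $R^2\ge K$, both $|\langle\alpha,r\rangle|$ and $\sum_{i\in I_k}p_i|r_i|$ are at most $\sqrt\theta\,\bar r$. Comparing $B$ with $B^*$ gives

$$\frac{|r-\omega|^2}{2N}+\kappa\|B\|\le\frac{\sigma^2}2+\kappa L+\kappa^2.$$

Substituting $\|B\|=L+\gamma+\langle\alpha,r\rangle$ and $|r-\omega|^2\ge|r|^2/2-|\omega|^2$, we obtain

$$\bar r^2/4+\kappa\gamma\le\sigma^2+\kappa^2+\kappa\sqrt\theta\,\bar r.$$

Since $2\kappa\sqrt\theta\,\bar r\le\bar r^2/4+4\theta\kappa^2$, it follows that

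$$\gamma+\sqrt\theta\,\bar r\le\sigma^2/\kappa+5\theta\kappa.$$

Lemma 3 completes the proof. ∎

### 6.3 Proof for Theorem 2

Let $B=\sum_jz^jv_j^{\mathsf T}$ be shortest, and let $G$ be any matrix with $\|G\|_*\le1$ and $\langle G,B\rangle=\|B\|$. Then $\sum_j\langle G^{\mathsf T}z^j,v_j\rangle=\sum_j|v_j|$, which forces

$$G^{\mathsf T}z^j=\hat v_j:=v_j/|v_j|\quad\text{for every component.} \tag{12}$$

**(a)** If $z^j$ and $z^l$ have disjoint supports, their sum is binary. So $|\hat v_j+\hat v_l|\le1$, that is, $\langle\hat v_j,\hat v_l\rangle\le-1/2$. For $n$ pairwise disjoint supports we get $|\sum\hat v_j|^2\le n(3-n)/2$. Thus $n\le3$, and the sum vanishes when $n=3$.

**(b)** Restrict the returned decomposition to $K$ rows equal to $w_1,\dots,w_K$. This is a decomposition of $W$ of length $L$, so it is shortest. By (12), a component with restricted support $S$ has direction $a_S$, and $|a_S|=1$.

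If $k\in S$, then $|a_S-a_k|\le1$ gives $\langle a_k,a_S\rangle\ge|a_k|^2/2>0$. If $k\notin S$, then $|a_S+a_k|\le1$ gives $\langle a_k,a_S\rangle<0$. So $w_k$ is the unique maximizer of $\langle a_k,\cdot\rangle$ on the zonotope.

**(c)** By (12), components with the same support have the same direction and can be merged. If $s$ is the component with support $\{1,2\}$, the total length is $|s|+|w_1-s|+|w_2-s|$. The Fermat point is its unique minimizer.

**(d)** We work in $V=\mathbb R^K$. Put $s_0=(K+1)/2$ and

$$A=\frac2{\sqrt K}\Big(I-\frac{\mathbf 1\mathbf 1^{\mathsf T}}{K+1}\Big).$$

For $|S|=s$, expanding gives

$$1-|a_S|^2=\frac{4(K+2)}{K(K+1)^2}\,(s-s_0)\Big(s-s_0+\frac{K+1}{K+2}\Big).$$

This is nonnegative for integer $s$ and vanishes only at $s=s_0$. In that case $a_S=\varepsilon_S/\sqrt K$.

The average of $\mathbf 1_S\varepsilon_S^{\mathsf T}$ over $|S|=s_0$ is $(s_0/K)I$. So decompositions of the stated form exist, and each has length $\langle A,W\rangle$. Since $\|A\|_*\le1$, they are shortest and $A$ is the dual matrix. By (12), every shortest decomposition has this form.

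Suppose that one has $K$ terms, with supports $S_j$. The square matrices formed by the $\mathbf 1_{S_j}$ and by the components are then inverse to each other. So $\langle\varepsilon_{S_j},\mathbf 1_{S_l}\rangle=0$ for $j\ne l$. As $\langle\varepsilon_{S_j},\mathbf 1\rangle=1$, this is equivalent to $\langle\varepsilon_{S_j},\varepsilon_{S_l}\rangle=-1$. The vectors $(-1,\varepsilon_{S_j})$ and the all-ones vector therefore form a Hadamard matrix.

Conversely, sign changes bring any Hadamard matrix of order $K+1$ to this form. The components $v_j=\varepsilon_{S_j}/s_0$ then decompose $W$. ∎

### 6.4 Proof for Theorem 3

Parts (a) and (c) share a first step. Note that the proof of Lemma 1 did not use the triangle inequalities.

Suppose that a minimizer of $(P_0)$ has all the slopes among its rows. The optimal value is then $L$. By convex duality there is a matrix $G$ with rows $\alpha_ix_i$ such that $\|G\|_*\le1$ and $\langle G,B^*\rangle=L$. Its class sums form a dual matrix, so Lemma 1 gives

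$$\sum_{i:\,k(i)=k}\alpha_ix_i=a_k\ne0. \tag{13}$$

**(a)** Almost surely the fixed vector $a_1$ is not in the span of fewer than $D$ inputs. So at least $D$ samples of class 1 have $\alpha_i\ne0$.

For such a sample and any $S\ni1$ of size $s_0$, we have $|a_S-\alpha_ix_i|\le1=|a_S|$. Hence $x_i$ or $-x_i$ lies in the cone

$$\mathcal N=\{x:\langle\varepsilon_S,x\rangle\ge0\text{ for all }S\ni1\text{ with }|S|=s_0\}.$$

For $x\in\mathcal N$, let $S$ consist of $1$ and the indices of the smaller half of the coordinates $x^{(2)},\dots,x^{(K)}$. This gives

$$x^{(1)}\ge\sum_{j=2}^K|x^{(j)}-x^{(l)}|,$$

where $x^{(l)}$ is a median of those coordinates.

Fix $l$ and condition on $x^{(1)}$ and $x^{(l)}$. The remaining $d=K-2$ coordinates must lie in an $\ell_1$-ball of volume $(2|x^{(1)}|)^d/d!$. Their joint density is at most $2^{-d}$. Therefore

$$\Pr(x\in\mathcal N)\le K\,\frac{\mathbb E|x^{(1)}|^d}{d!}\le K\,\frac{d^{d/2}}{d!}\le K\Big(\frac{e^2}d\Big)^{d/2}.$$

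The expected number of class-1 inputs in $\pm\mathcal N$ is thus at most $2N(e^2/d)^{d/2}$. Markov's inequality gives the claim.

**(b)** Let $h=1/(8\sqrt K)$. The cube $[-h,h]^K\subset V$ is the zonotope generated by the vectors $\pm he_k$, and its length is $\sqrt K/4$. It contains a vector fitting sample $i$ unless $|y_i|>h\|Px_i\|_1$. Call such a sample *bad*.

A bad sample has $\|Px_i\|_1<K/2$ or $|y_i|>\sqrt K/16$. By Gaussian concentration this has probability $e^{-\Omega(K)}$. Cauchy–Schwarz gives $\mathbb E[(1+y_i^2)\mathbf 1_{\rm bad}]\le e^{-\Omega(K)}$. For small $c$ and large $K$, Markov's inequality shows that with probability at least $1-e^{-cK}/2$,

$$\sum_{i\text{ bad}}(1+y_i^2)\le\frac D{4K}.$$

If $D<4K$, there are no bad samples. Otherwise, condition on the classes and on all $Px_i$. The vectors $P^\perp x_i$ of the bad samples form a standard Gaussian matrix with at most $D/(4K)$ rows and at least $3D/4$ columns. Its least singular value is at least $\sqrt D/2$ with probability $1-e^{-\Omega(D)}$ [16]. In that case a single vector $v\perp V$ with $|v|\le1$ fits all the bad samples.

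So some interpolating matrix has norm at most $\sqrt K/4+1<\sqrt K/2$. Every minimizer of every $(P_\kappa)$ obeys the same bound, for either norm.

Now suppose that $|b_{i_k}-e_k|\le1/2$ for each $k$. The indices $i_k$ are distinct. Let $G$ have row $e_k/\sqrt K$ in position $i_k$ and zeros elsewhere. Then $\|G\|_*\le1$ because $Q_{ii}\le1$. So $\|B\|\ge\langle G,B\rangle\ge\sqrt K/2$, a contradiction.

**(c)** Without the triangle inequalities, $\|G\|_*$ is the maximum of $\|\sum_i\alpha_iu_ix_i^{\mathsf T}\|_F$ over all vectors with $|u_i|\le1$. Take $Q$ from the proof of Lemma 1, and let $q_1,\dots,q_K$ be the columns of $Q^{1/2}$. They are linearly independent.

By (13), the choice $u_i=q_{k(i)}$ gives the value $\|Q^{1/2}A\|_F=1$, so it is a maximizer. The gradient with respect to $u_i$ must then be a multiple of $q_{k(i)}$. This gradient is $\alpha_i\sum_l\langle a_l,x_i\rangle q_l$, so

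$$\alpha_i\langle a_l,x_i\rangle=0\quad\text{for all }l\ne k(i).$$

Almost surely this forces $\alpha=0$, contradicting (13). ∎

### 6.5 Proof for Corollary 1

**(a)** Let $g$ be standard Gaussian in $V$, and let $z(g)_k=\mathbf 1\{\langle w_k,g\rangle>0\}$. For $z\ne0$ put

$$a_z=\sqrt{2\pi}\,\mathbb E\big[g\,\mathbf 1\{z(g)=z\}\big].$$

For a unit vector $u$, every subset sum of the numbers $\langle a_z,u\rangle$ is at most $\sqrt{2\pi}\,\mathbb E\langle g,u\rangle_+\le1$. Moreover,

$$\sum_z\langle a_z,W^{\mathsf T}z\rangle=\sqrt{2\pi}\sum_k\mathbb E\langle w_k,g\rangle_+=\sum_k|w_k|.$$

So the true decomposition is shortest, and $(a_z)$ is a dual matrix for the $2^K-1$ classes.

By linear independence every pattern has positive probability. Hence $\langle a_z,W^{\mathsf T}z\rangle>0$, and $a_z\ne0$. Thus (H) holds with $2^K-1$ in place of $K$ and some $\rho>0$ depending only on $WW^{\mathsf T}$.

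By Section 6.2, the returned zonotope contains $\sum_k[0,w_k]$ and has the same length. The length of a zonotope is $\sqrt{2\pi}$ times the standard Gaussian mean of its support function. So the two support functions agree, and the zonotopes are equal.

**(b)** For each nonempty set of classes, choose a dual matrix of their slopes and project its rows onto $V$. It remains a dual matrix and has a nonzero row. Section 6.2 applies unchanged if the classes with $a_k=0$ receive multipliers zero and $\rho$ is a lower bound on the lengths of the other rows.

Take a union bound over the sets of classes. Then solving $(P_0)$ on the clean samples of any such set, together with any added samples from it, returns at least one of its slopes as a row.

Branch over the at most $N$ rows, delete the samples that the chosen row fits, and repeat to depth $K$. Almost surely a true slope fits no clean sample of another class, so some branch finds all the slopes.

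Finally, suppose that $K$ vectors fit all the samples. Since $m\ge KD$, one of them fits $D$ samples of $I_k$ and therefore equals $w_k$. So the correct branches are exactly those that fit all the data. ∎
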